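# Boundedness implies locality in learning from quantum many-body data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machine learning can infer unknown nonlinear properties of quantum many-body states from randomized measurements, and the decay of correlations keeps this feasible at large system size $n$. Existing guarantees, however, require the Pauli coefficients of the target to have a bounded absolute sum, which fails even for a susceptibility. We ask whether bounded *values* are enough. We prove that any few-body, low-degree polynomial that is bounded on states of correlation length $\xi_0$ is quasi-local on all states of correlation length $\xi<\xi_0$, uniformly in $n$ and regardless of its coefficients. Estimating it to accuracy $\epsilon$ takes $\epsilon^{-2\xi_0/(\xi_0-\xi)}$ shots up to logarithms, and this exponent is optimal. For translationally symmetric data on a large lattice, one snapshot of each of $\tilde O(\epsilon^{-2})$ states suffices to learn it. Without symmetry, the optimal number of training states at fixed accuracy is $\Theta(n^{\alpha-1})$, where $\alpha\ge2$ is the local-cover number. The condition $\xi<\xi_0$ is sharp: at equality, exponentially many shots can be necessary.

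## I. Introduction

Quantum simulators prepare many-body states that are hard to describe classically, and randomized measurements compress these states into classical shadows [2]. Given labeled shadows, a classical algorithm can try to infer the rule behind the labels. The shadow kernel does this for nonlinear functions of reduced density matrices [3]. Its cost, though polynomial, grows quickly with the number of qubits $n$.

Chinzei, Tran, Matsumoto, Endo and Oshima [1] showed how the decay of correlations lowers this cost. They approximate a polynomial $g$ of Pauli expectation values by factorizing each expectation value over distant clusters. They then learn the approximation with a geometrically local quantum kernel (GLQK). The number of training states scales as $n^\alpha$, where the local-cover number $\alpha$ counts the patches needed to cover each term, and it is constant for translationally symmetric data. Their bounds on both training states and shots are proportional to $\|g\|_1^2$, where $\|g\|_1$ is the absolute sum of the Pauli coefficients.

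Many physical quantities have values of order one and a large coefficient sum. The susceptibility

$$\chi(\rho)=\frac1n\sum_{i,j}\big(\langle Z_iZ_j\rangle-\langle Z_i\rangle\langle Z_j\rangle\big)$$

has $\|\chi\|_1=\Theta(n)$ and equals $n$ on a GHZ state. It is small on short-range correlated states only because its terms cancel. Someone who knows this formula can truncate it by hand. A learner may know only that the target is *intensive*, meaning that it stays bounded as $n$ grows at fixed correlation length. Densities built from connected correlations are well known to be intensive. We ask the converse: **must every intensive polynomial be local?**

In this paper, we prove that it must, as soon as the data have a strictly shorter correlation length than the states on which boundedness is known. The proof constructs a large family of clustering states with independently adjustable connected correlations. As a consequence, the GLQK keeps its scaling in $n$ without any assumption on $\|g\|_1$. We also give improved learners and lower bounds valid for all algorithms (Table I).

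| Data | Method | Training states $N$ | Shots per state $T$ |
|---|---|---|---|
| General | GLQK | $\tilde O(n^{\alpha}\epsilon^{-4-2mp\nu})$ | $\tilde O(\epsilon^{-2-2\nu})$ |
| General, $\alpha\ge2$ | $\ell_q$ regression | $\tilde O(n^{\alpha-1}\epsilon^{-4-2mp\nu})$ | $\tilde O(\epsilon^{-2-2\nu})$ |
| General, $\alpha\ge2$ | Lower bound | $\Omega(n^{\alpha-1}\epsilon^{-2})$ | $\Omega(\epsilon^{-2-2\nu})$ |
| Symmetric | GLQK | $\tilde O(\epsilon^{-4-2mp\nu})$ | $\tilde O(\epsilon^{-2-2\nu})$ |
| Symmetric | Cumulant regression | $\tilde O(\epsilon^{-2})$ | $\lceil\tilde O(\epsilon^{-2-2\nu})/n\rceil$ |
| Symmetric | Lower bound | $\Omega(\epsilon^{-2})$ | $\Omega(\epsilon^{-2-2\nu}/n)$ |

*Table I. Costs of learning an $m$-body, degree-$p$ polynomial that is bounded at correlation length $\xi_0$, from data of correlation length $\xi<\xi_0$. Here $\nu=\xi/(\xi_0-\xi)$ and $m,p\ge2$. No entry depends on $\|g\|_1$.*

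## II. Results

### A. Problem: learning bounded polynomials

The qubits occupy the torus $\Lambda=(\mathbb Z/L\mathbb Z)^D$ with its graph distance, and $n=L^D$. Let $\mathcal Q$ be the set of nonidentity Pauli strings $P$ of weight $|P|\le m$, and write $\mu_P=\langle P\rangle=\operatorname{tr}(P\rho)$. An *$m$-body, degree-$p$ polynomial* is a function $g(\rho)=G(\mu)$, where $G$ is a real polynomial of degree at most $p$ on $\mathbb R^{\mathcal Q}$.

Let $\mathcal E(\xi_0)$ be the set of states with the exponential clustering property of Ref. [1]:

$$|\langle O_AO_B\rangle-\langle O_A\rangle\langle O_B\rangle|\le e^{-\operatorname{dist}(A,B)/\xi_0}\tag{1}$$

for all disjoint regions $A,B$ and all observables on them of norm at most one. We allow $\xi_0=\infty$, in which case every state qualifies.

**Definition 1.** An $m$-body, degree-$p$ polynomial is *$\xi_0$-bounded* if $|g(\rho)|\le1$ for every fully separable $\rho\in\mathcal E(\xi_0)$.

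After division by a constant of order $(1+\xi_0)^D$, the susceptibility is $\xi_0$-bounded. The definition also allows cancellations among distant regions. For example, let $\chi_i=\sum_j(\langle Z_iZ_j\rangle-\langle Z_i\rangle\langle Z_j\rangle)$ and let $M$ be a Hadamard matrix. Then $n^{-3/2}\sum_{ij}M_{ij}\chi_i\chi_j$ is bounded by $\max_i\chi_i^2$.

The data may be entangled, and they need to satisfy only a few-body form of Eq. (1). We call a state *$\xi$-clustering* if, for a fixed $K\ge1$,

$$|\langle PQ\rangle-\langle P\rangle\langle Q\rangle|\le Ke^{-\operatorname{dist}(\operatorname{supp}P,\,\operatorname{supp}Q)/\xi}\tag{2}$$

for all $P,Q\in\mathcal Q$ with disjoint supports. This covers $\mathcal E(\xi)$ and, for suitable $K$ and $\xi$, unique gapped ground states of local Hamiltonians [4].

A learner receives $N$ independent examples from an unknown distribution on $\xi$-clustering states. Each consists of the label $g(\rho)$ and a classical shadow $\sigma$ from $T$ random Pauli measurements. It *learns to accuracy* $\epsilon\le1/2$ if its mean squared error on a fresh example, averaged over training sets, is at most $\epsilon^2$. The learner knows the parameters of the problem but not the coefficients of $g$.

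Except in Sec. II F, we assume $\xi<\xi_0$ and put

$$\frac1\lambda=\frac1\xi-\frac1{\xi_0},\qquad \nu=\frac{\lambda}{\xi_0},\qquad s=m(Dm+1).$$

Constants $C$ depend only on $m,p,D,K,\xi,\xi_0$ and may change between occurrences. The notation $\tilde O$ hides such constants and powers of $\log(1/\epsilon)$, but no dependence on $n$. Lower bounds are asserted for sufficiently small $\epsilon$ and $L\ge C\log(1/\epsilon)$. They use data in $\mathcal E(\xi)$ and targets bounded by one on all of $\mathcal E(\xi_0)$.

### B. Cluster approximation without a coefficient norm

Fix an integer $\Delta\ge0$. Join two sites of $\operatorname{supp}P$ when their distance is at most $\Delta$, and call the connected components *clusters*. The cluster approximation $g_{\rm CA}$ of Ref. [1] replaces each $\langle P\rangle$ in $g$ by $\prod_S\langle P|_S\rangle$, where $S$ runs over the clusters. Our main result bounds its error using only the values of $g$.

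**Theorem 1.** *If $g$ is $\xi_0$-bounded, then for every $\xi$-clustering state $\rho$ and every $\Delta$,*

$$|g(\rho)|\le C,\qquad |g(\rho)-g_{\rm CA}(\rho)|\le C(1+\Delta)^s e^{-\Delta/\lambda}.\tag{3}$$

The proof is in Secs. S2 and S3. The length $\lambda$ is optimal when $m,p\ge2$. To see this, take a unit lattice vector $\mathbf e$ and $1\le r<L/2$, and set

$$g_r=e^{r/\xi_0}\big(\langle Z_0Z_{r\mathbf e}\rangle-\langle Z_0\rangle\langle Z_{r\mathbf e}\rangle\big),\qquad 
\rho_r=2^{-n}\big(I+e^{-r/\xi}Z_0Z_{r\mathbf e}\big).\tag{4}$$

Equation (1) gives $|g_r|\le1$ on $\mathcal E(\xi_0)$. The state $\rho_r$ lies in $\mathcal E(\xi)$, because two regions are correlated only if each contains one of the two marked sites, and then by at most $e^{-r/\xi}$. For $r=\Delta+1$, the cluster approximation vanishes, while $g_r(\rho_r)=e^{-r/\lambda}$.

Boundedness is also necessary for this kind of locality. At $\Delta=0$, the value $g_{\rm CA}(\rho)$ is $g$ evaluated on the product of the one-site marginals. Hence a polynomial that is bounded on product states and satisfies the second inequality of Eq. (3) is bounded on $\mathcal E(\xi)$.

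In the remaining theorems, $\Delta=O(\log(1/\epsilon))$ is the least positive integer for which the error bound in Eq. (3) is at most $\epsilon/10$.

### C. Optimal shadow size

Large coefficients amplify shot noise, so locality alone does not make a quantity measurable. The next theorem determines the size of this effect.

**Theorem 2.** *For $\xi_0$-bounded $g$ and $\xi$-clustering $\rho$, a shadow of size $T=\tilde O(\epsilon^{-2-2\nu})$ gives*

$$\mathbb E\,(g_{\rm CA}(\sigma)-g(\rho))^2\le\epsilon^2/25 .$$

*For $m,p\ge2$, some $\xi_0$-bounded $g$ requires $\Omega(\epsilon^{-2-2\nu})$ copies for mean squared error $\epsilon^2$, even if $g$ is known and collective measurements are allowed.*

The exponent $2+2\nu=2\xi_0/(\xi_0-\xi)$ equals $2$ at $\xi_0=\infty$ and diverges as $\xi_0$ decreases to $\xi$.

For $\xi_0\ge\max(2\xi,1)$, the constants in all our upper bounds can be chosen independently of $\xi_0$. Suppose that the maximum of $|g|$ on $\mathcal E(\xi_0)$ grows polynomially in $\xi_0$, as it does for $\chi$. Taking $\xi_0$ of order $\xi\log(1/\epsilon)$ and rescaling $g$ then gives the upper bounds of Table I with $\nu=0$.

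### D. Resource estimation for general states

Let $A_v$ be the box of side $\zeta=mp\Delta$ with corner $v\in\Lambda$, wrapped around the torus. The *local-cover number* [1] is the least $\alpha\ge1$ such that the factors of every nonzero monomial of $g_{\rm CA}$ can be sorted into at most $\alpha$ groups, each supported in one box. Every cluster fits in a box, so this number is at most $mp$. For $\chi$ it is one.

**Theorem 3.** *Consider $\xi_0$-bounded targets with local-cover number at most $\alpha\le mp$.*

*(a) The GLQK learns them with $N=\tilde O(n^\alpha\epsilon^{-4-2mp\nu})$ and $T=\tilde O(\epsilon^{-2-2\nu})$.*

*(b) If $\alpha\ge2$, then $\ell_q$ regression with $q=2\alpha/(\alpha+1)$ learns them with $N=\tilde O(n^{\alpha-1}\epsilon^{-4-2mp\nu})$ and the same $T$.*

*(c) If $\alpha\ge2$, every learner needs $N=\Omega(n^{\alpha-1}\epsilon^{-2})$, even when given complete descriptions of the states.*

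The local-cover number was introduced to analyze one kernel. Parts (b) and (c) show that it also fixes the information-theoretic cost of learning bounded targets.

### E. Resource estimation for translationally symmetric states

For symmetric data, boundedness needs to be known only on symmetric states.

**Theorem 4.** *Suppose that $|g|\le1$ on the translationally symmetric separable states in $\mathcal E(\xi_0)$, and that the data are translationally symmetric and $\xi$-clustering. Then Eq. (3) holds on the data, and:*

*(a) The GLQK learns $g$ with $N=\tilde O(\epsilon^{-4-2mp\nu})$ and $T=\tilde O(\epsilon^{-2-2\nu})$.*

*(b) Cumulant regression learns $g$ with $N=\tilde O(\epsilon^{-2})$ and $T=\lceil\tilde O(\epsilon^{-2-2\nu})/n\rceil$.*

*(c) For $m,p\ge2$, every learner for this class needs $N=\Omega(\epsilon^{-2})$ and $T=\Omega(\epsilon^{-2-2\nu}/n)$.*

On a sufficiently large lattice, a single snapshot per state therefore suffices for both training and prediction.

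### F. Breakdown at equal correlation lengths

The strict inequality $\xi<\xi_0$ cannot be relaxed.

**Theorem 5.** *Let $\xi=\xi_0<\infty$ and $m,p\ge2$. There is a constant $\epsilon_0>0$ such that learning $\xi_0$-bounded polynomials to accuracy $\epsilon_0$ from translationally symmetric data in $\mathcal E(\xi)$ requires $T=e^{\Omega(L)}$. If $p\ge4$, it also requires $N=\Omega(L^{\lfloor p/2\rfloor-1})$, whatever the value of $T$.*

## III. Discussion

We have shown that, for few-body polynomials of fixed degree, being intensive and being quasi-local are equivalent up to an arbitrarily small change in correlation length. This is a converse to the usual linked-cluster reasoning. It lets a learning guarantee rest on the physical size of a quantity, with no knowledge of its Pauli expansion.

Several questions remain. Our test states are mixed, and we do not know whether boundedness on gapped ground states alone gives the same sharp threshold. For general data, the upper and lower bounds on $N$ match in $n$ when $\alpha\ge2$, but not in $\epsilon$. The constants and logarithmic powers grow rapidly with $m$ and $p$, so the results describe scaling and are not practical resource estimates.

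## IV. Methods

### A. Cumulant coordinates

For any array $\mu\in\mathbb R^{\mathcal Q}$, physical or not, its cumulants $u\in\mathbb R^{\mathcal Q}$ are defined by

$$\mu_P=\sum_{\text{partitions }\pi\text{ of }\operatorname{supp}P}\ \prod_{S\in\pi}u_{P|_S}.\tag{5}$$

Substitution gives $G(\mu)=F(u)$, where $F$ has degree at most $d:=mp$.

Let $r(P)$ be the largest distance between the two parts of a bipartition of $\operatorname{supp}P$, with $r(P)=0$ if $|P|=1$. Thus $P$ is a single cluster exactly when $r(P)\le\Delta$. Define

$$w_P=(1+r(P))^{-s}e^{-r(P)/\xi_0},\qquad \|u\|_w=\max_P\frac{|u_P|}{w_P},\qquad W=(1+\Delta)^se^{\Delta/\xi_0}.$$

Let $\mathcal Q_\Delta=\{P\in\mathcal Q:r(P)\le\Delta\}$. For $x\in\mathbb R^{\mathcal Q_\Delta}$, put $\mu^\Delta(x)_P=\prod_Sx_{P|_S}$, where $S$ runs over the clusters of $P$. Let $u^\Delta(x)$ be the cumulants of this array, and set

$$H(x)=F(u^\Delta(x)).$$

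The polynomial $H$ has degree at most $d$, and $g_{\rm CA}(\rho)=H(x_\rho)$ for $x_\rho=(\mu_P)_{P\in\mathcal Q_\Delta}$.

### B. Learning algorithms

Measuring qubit $i$ in a uniformly random Pauli basis $B_i$, with outcome $o_i$, gives $\sigma_i=(I+3o_iB_i)/2$. The shadow is $\sigma=T^{-1}\sum_t\bigotimes_i\sigma_i^{(t)}$. For any Pauli string $P$, the estimate $\hat\mu_P=\operatorname{tr}(P\sigma)$ is a mean of $T$ independent unbiased estimates, each bounded by $3^{|P|}$ [2].

Each learner minimizes the empirical squared error over a class of functions. It then clips its predictions to $[-Y,Y]$, where $Y$ is the bound on $|g|$ in Eq. (3). The radii and the constant $C_0$ below are fixed in the proofs.

1. **GLQK [1].** The class is a ball in the Hilbert space of the kernel
$$k=\Big(\frac1n\sum_vk_{A_v}\Big)^\kappa,\qquad k_A=\exp\Big(\frac1{T^2}\sum_{t,t'}\prod_{i\in A}\Big[1+\frac{\operatorname{tr}(\sigma_i^{(t)}\tilde\sigma_i^{(t')})}{|A|}\Big]\Big).$$
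We use $\kappa=\alpha$ for general data and $\kappa=1$ for symmetric data.

2. **$\ell_q$ regression.** The features are the monomials of degree at most $d$ in $(\hat\mu_P)_{P\in\mathcal Q_\Delta}$ that can be covered by $\alpha$ boxes. The coefficients range over an $\ell_q$ ball.

3. **Cumulant regression.** Average over translates, $\bar x_P=n^{-1}\sum_v\hat\mu_{P+v}$. Clip each coordinate of $u^\Delta(\bar x)$ to $[-C_0w_P,C_0w_P]$, obtaining $\tilde u$. The class consists of all polynomials of degree at most $d$ in $\tilde u$.

### C. Mechanism behind Theorem 1

Large coefficients can hide in the moments of a clustering state, because $\langle PQ\rangle$ is forced to be close to $\langle P\rangle\langle Q\rangle$ for distant strings. Cumulants remove this constraint. We show that the cumulants of separable states in $\mathcal E(\xi_0)$ fill a ball in the norm $\|\cdot\|_w$ whose radius is independent of $n$. A polynomial of fixed degree that is bounded on this ball is Lipschitz on every larger ball. When $\xi<\xi_0$, the data lie in such a larger ball, and the cluster approximation moves them only slightly.

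# Supplementary Information

## S1. Related works

**Learning with locality.** The cluster approximation, the local-cover number, the GLQK, the clipped regression analysis and the translation averaging in Sec. S5 B(i) come from Ref. [1]. The paper's coefficient-norm hypothesis is what we remove. Lewis et al. [6] use locality to predict linear ground-state properties from Hamiltonian parameters. Šmíd and Bondesan [7] treat different regions of one system as separate examples, an idea related to the spatial averaging in Theorem 4(b).

**Coefficients of bounded functions.** The closest earlier results are the norm inequalities of Huang, Chen and Preskill [5]. They control the Pauli coefficients of a few-body observable by its operator norm, and they obtain optimal shadow estimates for bounded-degree observables. Those results concern linear targets. Our hypothesis bounds a nonlinear target only on a nonconvex set of states and, as $\chi$ shows, gives no uniform bound on all states. The use of the Bohnenblust–Hille inequality [9] in learning is due to Eskenazis and Ivanisvili [8].

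**Prescribed correlations.** Kuna, Lebowitz and Speer [10], extending work of Ambartzumian and Sukiasian, realize prescribed pair and triplet correlations by low-density point processes. Decorrelation bounds independent of region sizes were studied by Peyre [11]. Lemma 1 below prescribes all Pauli cumulants up to a fixed order and also gives Eq. (1) with the right decay length. Its ingredients, parity distributions and interpolation, are standard. That two-region clustering implies the decay of higher cumulants is also known [12].

## S2. Clustering states with prescribed cumulants

For a nonempty finite set $S$, the *parity law with bias* $\theta\in[-1,1]$ gives $z\in\{\pm1\}^S$ the probability $2^{-|S|}(1+\theta\prod_iz_i)$. The full product has mean $\theta$, and every proper subfamily of the signs is uniform. We write $P\ni i$ for $i\in\operatorname{supp}P$, and $P_i$ for the factor of $P$ at site $i$.

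**Lemma 1.** *Let $u\in\mathbb R^{\mathcal Q}$ and $a_P\ge0$ satisfy $|u_P|\le a_P^{|P|}$ for all $P$, and $\sum_{P\ni i}a_P\le1/2$ for all $i$. Then there is a fully separable state with cumulants $u$ such that, for all disjoint $A,B$ and observables of norm at most one,*

$$|\langle O_AO_B\rangle-\langle O_A\rangle\langle O_B\rangle|\le12^m\,U,\qquad U=\max_i\sum_{\substack{P\ni i\\ r(P)\ge\operatorname{dist}(A,B)}}|u_P|.$$

*The state is translationally symmetric if $a$ and $u$ are.*

*Proof.* **(i) Construction.** Independently for each $P$, draw signs $z_P=(z_{P,i})_{i\in\operatorname{supp}P}$ from the parity law with bias $\theta_P=u_P/a_P^{|P|}$. Take $\theta_P=0$ if $a_P=0$. Set

$$\rho_i(z)=\frac12\Big(I+\sum_{P\ni i}a_Pz_{P,i}P_i\Big),\qquad \rho=\mathbb E_z\bigotimes_i\rho_i(z).\tag{S1}$$

Each $\rho_i(z)$ has a Bloch vector of length at most $1/2$, so $\rho$ is a separable state. The construction commutes with translations.

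**(ii) Cumulants.** For $Q\in\mathcal Q$,

$$\langle Q\rangle=\mathbb E\prod_{i\in\operatorname{supp}Q}\ \sum_{P:\,P_i=Q_i}a_Pz_{P,i}.$$

Expanding the product assigns a string $P$ to each site of $\operatorname{supp}Q$. The expectation vanishes unless every string that occurs is assigned to all sites of its own support. The surviving assignments correspond to the partitions of $\operatorname{supp}Q$, and a block $S$ contributes $u_{Q|_S}$. This is Eq. (5).

**(iii) Interpolation.** Let $f_A(z)=\operatorname{tr}[O_A\bigotimes_{i\in A}\rho_i(z)]$, and define $f_B$ likewise. The quantity to be bounded is $|\operatorname{Cov}(f_A,f_B)|$. For a string $Q$ supported in $A$, let $\partial_Qf_A$ be the same trace with $\rho_i(z)$ replaced by $Q_i/2$ on $\operatorname{supp}Q$.

Call $P$ *crossing* if its support lies in $A\cup B$ and meets both sets. Then $r(P)\ge\operatorname{dist}(A,B)$. Let $\mathbb E_t$ denote expectation after the bias of every crossing string is multiplied by $t\in[0,1]$.

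Since proper subfamilies are uniform, the law of the signs located in $A$ does not depend on $t$, and the same holds for $B$. For the same reason, these two families are independent at $t=0$. Therefore

$$\operatorname{Cov}(f_A,f_B)=\int_0^1\frac{d}{dt}\mathbb E_t[f_Af_B]\,dt .$$

Differentiating the law of $z_P$ produces a uniform average against $\theta_P\prod_iz_{P,i}$. This average replaces $\rho_i(z)$ by $a_PP_i/2$ at each site of $P$, and the result no longer depends on $z_P$. Hence

$$\operatorname{Cov}(f_A,f_B)=\int_0^1\mathbb E_t\sum_{P\text{ crossing}}u_P\,\partial_{P|_A}f_A\;\partial_{P|_B}f_B\;dt.\tag{S2}$$

**(iv) Removing the region sizes.** Fix $z$, and draw $E_i$ independently and uniformly from the six signed Pauli matrices. Each $\rho_i(z)+E_i/4$ is a state. Thus

$$\operatorname{tr}\Big[O_A\bigotimes_{i\in A}\big(\rho_i(z)+E_i/4\big)\Big]=\sum_Q2^{-|Q|}\,\partial_Qf_A\prod_{i\in\operatorname{supp}Q}\tfrac12\operatorname{tr}(E_iQ_i)$$

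has absolute value at most one, where $Q$ runs over all Pauli strings on $A$. The products on the right are orthogonal random variables with second moments $3^{-|Q|}$. It follows that

$$\sum_Q12^{-|Q|}(\partial_Qf_A)^2\le1 .$$

All crossing strings with $P|_A=Q$ share a site, so their values $|u_P|$ sum to at most $U$. Consequently,

$$\sum_{P\text{ crossing}}|u_P|\,(\partial_{P|_A}f_A)^2\le12^mU,$$

and likewise for $B$. The Cauchy–Schwarz inequality in Eq. (S2) completes the proof. ∎

**Lemma 2.** *There is $c=c(m,D)>0$ such that every $u$ with $\|u\|_w\le c$ is the cumulant array of a separable state in $\mathcal E(\xi_0)$. The state is translationally symmetric if $u$ is.*

*Proof.* A string through $i$ with $r(P)\le r$ lies within distance $(m-1)r$ of $i$. There are $O((1+r)^{D(m-1)})$ such strings. Therefore

$$\sum_{P\ni i}(1+r(P))^{-s/m}\le\Gamma$$

for some $\Gamma=\Gamma(m,D)$. Take $c\le1$ and $a_P=c^{1/m}(1+r(P))^{-s/m}$. Then $|u_P|\le a_P^m\le a_P^{|P|}$. Moreover, $\sum_{P\ni i}a_P\le c^{1/m}\Gamma$ and $U\le c\Gamma e^{-\operatorname{dist}(A,B)/\xi_0}$. Lemma 1 gives the claim once $c^{1/m}\Gamma\le1/2$ and $12^mc\Gamma\le1$. ∎

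## S3. Accuracy of the cluster approximation

### A. Polynomials on normed spaces

We use the following standard fact.

**Lemma 3.** *Let $f$ be a real polynomial of degree at most $d$ on a finite-dimensional normed space, with $|f(y)|\le M$ for $\|y\|\le R$. Then $f(y)=\sum_{k=0}^df_k(y,\dots,y)$ for symmetric $k$-linear forms satisfying*

$$|f_k(y_1,\dots,y_k)|\le C_dMR^{-k}\prod_j\|y_j\|,$$

*where $C_d$ depends only on $d$.*

*Proof.* Rescale so that $R=1$. For $\|y\|\le1$, interpolating $t\mapsto f(ty)$ at $d+1$ fixed points of $[-1,1]$ bounds each $f_k(y,\dots,y)$ by a constant times $M$. For unit vectors $y_j$, apply the polarization identity

$$f_k(y_1,\dots,y_k)=\frac1{k!}\mathbb E\big[z_1\cdots z_k\,f_k(y,\dots,y)\big],\qquad y=\sum_jz_jy_j,$$

with independent uniform signs $z_j$, and use $\|y\|\le k$. ∎

If $g$ is $\xi_0$-bounded, Lemma 2 shows that $|F(u)|\le1$ for $\|u\|_w\le c$. Lemma 3 then gives, for all real arrays,

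$$|F(u)|\le C(1+\|u\|_w)^d,\qquad |F(u)-F(u')|\le C(1+\|u\|_w+\|u'\|_w)^d\,\|u-u'\|_w.\tag{S3}$$

### B. Proof of Theorem 1

**(i) Two properties of cumulants.** By Eq. (5), $u_P$ is the coefficient of $\prod_{i\in\operatorname{supp}P}t_i$ in

$$\log\Big(1+\sum_{\emptyset\ne S\subseteq\operatorname{supp}P}\mu_{P|_S}\prod_{i\in S}t_i\Big).$$

First, $u_P$ is a fixed polynomial in fewer than $2^m$ moments. It is therefore Lipschitz in these moments on bounded sets, uniformly in $n$. Second, if these moments factorize across a bipartition of $\operatorname{supp}P$, the logarithm splits into two terms and $u_P=0$.

**(ii) Cumulants of the data.** Let $u$ be the cumulants of a $\xi$-clustering state. For $|P|\ge2$, choose a bipartition of $\operatorname{supp}P$ at distance $r(P)$. By Eq. (2), factorizing across it changes each $\mu_{P|_S}$ by at most $Ke^{-r(P)/\xi}$. Step (i) gives

$$|u_P|\le Ce^{-r(P)/\xi},\qquad\text{and hence}\qquad \frac{|u_P|}{w_P}\le C(1+r(P))^se^{-r(P)/\lambda}.\tag{S4}$$

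This also holds for $|P|=1$. Since $\lambda<\infty$, we get $\|u\|_w\le C$, and Eq. (S3) gives $|g(\rho)|\le C$.

**(iii) Cumulants of the approximation.** If $r(P)>\Delta$, the array $\mu^\Delta(x)$ factorizes exactly across the bipartition just chosen. Thus, for every $x$,

$$u^\Delta(x)_P=0\qquad\text{whenever }r(P)>\Delta.\tag{S5}$$

Splitting off one cluster at a time with Eq. (2), as in Ref. [1], gives $\|\mu-\mu^\Delta(x_\rho)\|_\infty\le mKe^{-\Delta/\xi}$. Step (i) then gives $\|u-u^\Delta(x_\rho)\|_\infty\le Ce^{-\Delta/\xi}$.

For $r(P)\le\Delta$, combine this with $1/w_P\le W$. For $r(P)=\Delta+t$ with $t>0$, use Eqs. (S4) and (S5) together with $1+\Delta+t\le(1+\Delta)(1+t)$. The two cases yield

$$\|u-u^\Delta(x_\rho)\|_w\le C(1+\Delta)^se^{-\Delta/\lambda}.$$

In particular, there is a constant $C_0$, independent of $\Delta$, such that

$$\|u^\Delta(x_\rho)\|_w\le C_0.\tag{S6}$$

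Applying Eq. (S3) to $g(\rho)=F(u)$ and $g_{\rm CA}(\rho)=F(u^\Delta(x_\rho))$ proves Eq. (3). ∎

### C. Bounds on the approximating polynomial

Step (i) and Eq. (S5) imply

$$\|u^\Delta(x)-u^\Delta(x')\|_w\le CW\|x-x'\|_\infty\qquad\text{for }\|x\|_\infty,\|x'\|_\infty\le3^m.\tag{S7}$$

Combining this with $u^\Delta(0)=0$ and Eqs. (S3) and (S6), we obtain

$$|H(x)|\le CW^d\quad\text{for }\|x\|_\infty\le1,\qquad\quad |H(x_\rho+y)|\le C\quad\text{for }\|y\|_\infty\le1/W.\tag{S8}$$

For the value of $\Delta$ chosen in Sec. II B, minimality gives $e^{(\Delta-1)/\lambda}=\tilde O(1/\epsilon)$. Hence

$$W=\tilde O(\epsilon^{-\nu}).$$

If $\xi_0\ge\max(2\xi,1)$, then $\lambda\le2\xi$, $\nu\le1$ and $e^{1/\xi_0}\le e$. This gives the uniformity in $\xi_0$ stated in Sec. II C.

Under the hypothesis of Theorem 4, Lemma 2 bounds $F$ on a ball in the subspace of translationally symmetric arrays. The map $u^\Delta$ preserves symmetry. Everything in this section therefore holds with all arrays restricted to symmetric ones. This proves the first assertion of Theorem 4.

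## S4. Estimation from classical shadows

**Lemma 4.** *Let $f$ have degree at most $d$ and satisfy $|f(x+y)|\le C$ for $\|y\|_\infty\le1/W$. Let $\hat x$ be the mean of $T\ge W^2$ independent vectors, each with expectation $x$ and supremum norm at most $3^m$. Then*

$$\mathbb E(f(\hat x)-f(x))^2\le CW^2/T,$$

*regardless of the number of variables.*

*Proof.* Write $y=\hat x-x=T^{-1}\sum_ty_t$, where the $y_t$ are independent and centered, with $\|y_t\|_\infty\le2\cdot3^m$. By Lemma 3,

$$f(\hat x)-f(x)=\sum_{k=1}^df_k(y,\dots,y),$$

where $f_k$ has norm at most $CW^k$. Expand $\mathbb E f_k(y,\dots,y)^2$ over $2k$ shot indices. A term vanishes if some index occurs exactly once. At most $k^{2k}T^k$ terms remain, each bounded by $CW^{2k}T^{-2k}$. Thus $\mathbb Ef_k(y,\dots,y)^2\le C(W^2/T)^k$, and Minkowski's inequality gives the claim. ∎

Apply Lemma 4 to $H$, using Eq. (S8). With $T=\lceil CW^2/\epsilon^2\rceil$, the root mean square of $g_{\rm CA}(\sigma)-g_{\rm CA}(\rho)$ is at most $\epsilon/10$. Adding the approximation error $\epsilon/10$ proves the upper bound in Theorem 2.

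## S5. Rigorous guarantees for learning

We use two standard bounds. Let the labels satisfy $|y|\le Y$, and let $\hat h$ be the clipped least-squares fit in a class $\mathcal H$. Put $\eta=\inf_{h\in\mathcal H}\mathbb E(h-y)^2$.

First, if $\mathfrak R_N$ denotes Rademacher complexity, then

$$\mathbb E(\hat h-y)^2\le\eta+8Y\,\mathfrak R_N(\mathcal H).\tag{S9}$$

This follows from symmetrization and contraction [13]. Indeed, clipping does not increase the empirical loss, and the clipped loss is $4Y$-Lipschitz.

Second, if $\mathcal H$ is a linear space of dimension $J$, then Theorem 11.3 of Ref. [14] implies

$$\mathbb E(\hat h-y)^2\le8\eta+O\big(Y^2J(1+\log N)/N\big),\tag{S10}$$

with a universal implied constant.

### A. General cases

We first bound the coefficients of $H$. The Bohnenblust–Hille inequality [9] states that the coefficients of an $a$-linear form bounded by one on $([-1,1]^n)^a$ have $\ell_{2a/(a+1)}$ norm at most a constant depending only on $a$.

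**Lemma 5.** *If $g$ is $\xi_0$-bounded and has local-cover number at most $\alpha$, then the coefficients of $H$ have $\ell_q$ norm $\tilde O(W^d)$, where $q=2\alpha/(\alpha+1)$.*

*Proof.* By Eq. (S8) and Lemma 3, the symmetric forms $H_k$ have norm at most $CW^d$. This already bounds the constant term. Let $\delta_P$ denote a coordinate vector. The coefficient of $x_{P_1}\cdots x_{P_k}$ is at most $k!\,|H_k(\delta_{P_1},\dots,\delta_{P_k})|$ in absolute value.

For every nonzero monomial, we can write $P_j=Q_j+v_{\pi(j)}$. Here the $Q_j$ are supported in $A_0$, the map $\pi:\{1,\dots,k\}\to\{1,\dots,a\}$ is onto, and $a\le\alpha$. There are $\tilde O(1)$ patterns $(k,a,\pi,Q_1,\dots,Q_k)$. Fix one and put

$$B(v_1,\dots,v_a)=H_k(\delta_{Q_1+v_{\pi(1)}},\dots,\delta_{Q_k+v_{\pi(k)}}).$$

Take $y^1,\dots,y^a\in[-1,1]^\Lambda$. Independently for each pair $(l,v)$, draw signs $(z_{j,v})_{j\in\pi^{-1}(l)}$ from the parity law with bias $y^l_v$. Then

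$$\sum_{v_1,\dots,v_a}B(v_1,\dots,v_a)\prod_ly^l_{v_l}=\mathbb E\,H_k\Big(\sum_vz_{1,v}\delta_{Q_1+v},\dots,\sum_vz_{k,v}\delta_{Q_k+v}\Big).$$

At most $m$ translations fix a given string, so each argument on the right has supremum norm at most $m$. The form $B$ is therefore bounded by $CW^d$. The Bohnenblust–Hille inequality and $2a/(a+1)\le q$ give $\|B\|_q\le CW^d$. Summing over patterns proves the lemma. ∎

*Proof of Theorem 3(a,b).* By Theorem 2, the function $g_{\rm CA}(\sigma)$ has mean squared error at most $\epsilon^2/25$. By Eq. (S9), it suffices to place this function in a class with $8Y\mathfrak R_N\le\epsilon^2/2$.

**(i) GLQK.** Expanding in Pauli strings, the exponent of $k_A$ equals $\sum_P\beta_P\operatorname{tr}(P\sigma)\operatorname{tr}(P\tilde\sigma)$. The sum runs over strings on $A$, and $\beta_P\ge(2|A|)^{-|P|}$. Hence

$$k=\sum_Mc_M\,M(\sigma)M(\tilde\sigma),\qquad c_M\ge0,$$

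where $M$ runs over monomials in the $\hat\mu_P$. For $\kappa=\alpha$, every monomial of $H$ has $c_M\ge n^{-\alpha}(2\zeta^D)^{-md}/d!$.

A function $\sum_Mh_MM$ has squared kernel norm at most $\sum_Mh_M^2/c_M$. Since $q\le2$, Lemma 5 places $g_{\rm CA}(\sigma)$ in a ball of radius $R=\tilde O(n^{\alpha/2}W^d)$. The bound $|\operatorname{tr}(\sigma_i\tilde\sigma_i)|\le5$ gives $k\le\exp(\kappa e^5)$, so this ball has $\mathfrak R_N\le CR/\sqrt N$. Thus $N=\tilde O(n^\alpha W^{2d}\epsilon^{-4})$ suffices.

**(ii) $\ell_q$ regression.** There are $J=\tilde O(n^\alpha)$ features, each bounded by $3^{md}$. Take the radius $R=\tilde O(W^d)$ from Lemma 5. The dual exponent is $q'=2\alpha/(\alpha-1)\le4$. For feature vectors $\phi_1,\dots,\phi_N$ and uniform signs $z_t$, Jensen's and Khintchine's inequalities give

$$\mathfrak R_N=\frac RN\,\mathbb E\Big\|\sum_tz_t\phi_t\Big\|_{q'}\le\frac{CRJ^{1/q'}}{\sqrt N}=\tilde O\Big(\frac{W^dn^{(\alpha-1)/2}}{\sqrt N}\Big).$$

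Thus $N=\tilde O(n^{\alpha-1}W^{2d}\epsilon^{-4})$ suffices. ∎

### B. Translationally symmetric cases

*Proof of Theorem 4(a,b).* The set $\mathcal Q_\Delta$ has $J_0=\tilde O(1)$ translation classes. Choose a representative $Q$ of each class inside $A_0$. The restriction $\bar H$ of $H$ to symmetric arrays is a polynomial in $J_0$ variables, and it satisfies Eq. (S8). By Lemma 3, each of its $\tilde O(1)$ coefficients is bounded by $CW^d$.

**(i) GLQK.** Let $h_v=\bar H((\hat\mu_{Q+v})_Q)$. By Lemma 4 and Eq. (3), each $h_v$ has mean squared error at most $\epsilon^2/25$ when $T\ge CW^2/\epsilon^2$. By convexity, so does $h=n^{-1}\sum_vh_v$.

The expansion of $k_A$ above represents $h_v$ by a weight vector $b_v$ of norm $\tilde O(W^d)$ for the feature map $\phi_v$ of $k_{A_v}$. The GLQK with $\kappa=1$ has feature map $n^{-1/2}\bigoplus_v\phi_v$. It represents $h$ by the weight vector $n^{-1/2}\bigoplus_vb_v$, whose norm is also $\tilde O(W^d)$. Equation (S9) now gives $N=\tilde O(W^{2d}\epsilon^{-4})$.

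**(ii) Cumulant regression.** Fix $P\in\mathcal Q_\Delta$. If $\operatorname{dist}(v,v')>m\Delta$, the strings $P+v$ and $P+v'$ have disjoint supports. The product of their single-shot estimates is then the estimate of their product. By Eq. (2), their covariance is at most $Ke^{-(\operatorname{dist}(v,v')-m\Delta)/\xi}$ in absolute value. All other covariances are at most $9^m$.

Hence $\operatorname{Var}\bar x_P\le C\Delta^D/(nT)$. Summing over the $J_0$ classes gives

$$\mathbb E\|\bar x-x_\rho\|_\infty^2=\tilde O\big(1/(nT)\big).$$

By Eq. (S6), clipping moves no coordinate away from $u^\Delta(x_\rho)$. Both $\tilde u$ and $u^\Delta(x_\rho)$ are symmetric and have weighted norm at most $C_0$. Equations (S3) and (S7) give

$$|F(\tilde u)-g_{\rm CA}(\rho)|\le CW\|\bar x-x_\rho\|_\infty.$$

Thus $F(\tilde u)$ has mean squared error at most $\epsilon^2/25$ for some $T=\lceil\tilde O(W^2\epsilon^{-2})/n\rceil$.

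By Eq. (S5), the array $\tilde u$ has only $J_0$ free coordinates. The regression class contains $F(\tilde u)$ and has dimension at most $(J_0+1)^d=\tilde O(1)$. Equation (S10) shows that $N=\tilde O(\epsilon^{-2})$ suffices. ∎

## S6. Lower bounds

### A. Number of shots

We use the target $g_r$ of Eq. (4), which vanishes on $\rho_\ast=I/2^n$, and compare $\rho_\ast$ with one of two states.

The first is $\rho_r$. It is diagonal, so its relative entropy to $\rho_\ast$ is at most the chi-squared divergence $e^{-2r/\xi}$.

The second is translationally symmetric. Put $c_1=12^{-m}/2$. Apply Lemma 1 with $a_P=1/4$ and $u_P=c_1e^{-r/\xi}$ on the $n$ strings $Z_iZ_{i+r\mathbf e}$, and with all other entries zero. The resulting state $\bar\rho_r$ lies in $\mathcal E(\xi)$, and

$$g_r(\bar\rho_r)=c_1e^{-r(1/\xi-1/\xi_0)}.$$

With the same $a_P$ and zero biases, Eq. (S1) prepares $\rho_\ast$. By data processing applied to the signs, the relative entropy of $\bar\rho_r$ to $\rho_\ast$ is at most $\sum_P\theta_P^2\le ne^{-2r/\xi}$.

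Suppose that two equally likely states have target values differing by at least $8\epsilon$. By Markov's inequality, a predictor with mean squared error $\epsilon^2$ distinguishes them with error probability at most $1/16$. Pinsker's inequality then forces $T$ times their relative entropy to be $\Omega(1)$. This holds for any measurement on the test state and any amount of independent training data.

For $\xi<\xi_0$, take the largest $r$ with $c_1e^{-r/\lambda}\ge8\epsilon$. Then

$$e^{2r/\xi}=\Omega(\epsilon^{-2\lambda/\xi})=\Omega(\epsilon^{-2-2\nu}).$$

The state $\rho_r$ gives the lower bound in Theorem 2, and $\bar\rho_r$ gives the bound on $T$ in Theorem 4(c).

For $\xi=\xi_0$, take $r=\lfloor L/3\rfloor$ and $\epsilon_0\le c_1/8$. The state $\bar\rho_r$ gives $T=\Omega(e^{2r/\xi}/n)=e^{\Omega(L)}$. This is the first claim of Theorem 5.

### B. Number of training states

We combine the usual argument about unseen examples with an interpolation lemma. The interpolation must be exact, since otherwise one real-valued label could reveal many others.

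**Lemma 6.** *Suppose that every assignment of values $\pm\gamma$ to $J$ given states is attained by an admissible target that vanishes on $\rho_\ast$. Then learning to accuracy $\epsilon\le\gamma/2$ requires $N\ge J\gamma^2/(8\epsilon^2)$.*

*Proof.* Give each of the $J$ states probability $4\epsilon^2/(J\gamma^2)$, and give the remaining probability to $\rho_\ast$. Choose the $J$ signs uniformly. If $N<J\gamma^2/(8\epsilon^2)$, each state is absent from the training set with probability at least $1/2$. Its sign is then independent of the training data, so the expected squared error on it is at least $\gamma^2$. The average loss is at least $2\epsilon^2$. ∎

Taking $J=1$, the state $|0\rangle^{\otimes n}$ and the targets $\pm\langle Z_0\rangle$ completes the proof of Theorem 4(c).

**Lemma 7.** *For fixed $k\ge2$ and large $b$, there are at least $b^{k-1}/5$ points in $(\{\pm1\}^b)^k$ on which every assignment of values $\pm1/(4k)$ is attained by a $k$-linear form bounded by one on $([-1,1]^b)^k$.*

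*Proof.* **(i) A random form.** Let $J=\lfloor b^{k-1}/2\rfloor$. Draw independent uniform points $y_t=(y_t^1,\dots,y_t^k)$ and uniform signs $z_t$, for $t=1,\dots,J$. Define

$$f(y)=\sum_{t=1}^Jz_t\prod_{j=1}^k\frac{\langle y_t^j,y^j\rangle}{b}.$$

At a fixed vertex $y$, the summands are independent and symmetric. Each has the form $VS_1S_2/b^2$ with three independent factors. Here $S_1,S_2$ are sums of $b$ uniform signs, $|V|\le1$, and $\mathbb EV^2=b^{2-k}$.

We use the standard bounds $\mathbb Ee^{tS_1}\le e^{bt^2/2}$ and, for $0\le t<1/2$, $\mathbb Ee^{tS_2^2/b}\le(1-2t)^{-1/2}$. They give

$$\mathbb Ee^{VS_1S_2/(2b)}\le\mathbb E(1-V^2/4)^{-1/2}\le1+b^{2-k}/4.$$

Any sum of at most $J$ such terms therefore exceeds $\tau$ in absolute value with probability at most $2e^{-\tau b/2+b/8}$.

Apply this with $\tau=2k$ at all $2^{kb}$ vertices. Apply it also with $\tau=1/2$ to $f(y_t)-z_t$, conditionally on $y_t$, for each $t$. With probability tending to one, $|f|\le2k$ on the cube and $z_tf(y_t)\ge1/2$ for all $t$.

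**(ii) Exact interpolation.** Fix points for which at least $2^{J-1}$ sign vectors have these two properties. By the Sauer–Shelah lemma [13], these vectors realize every sign pattern on some set of $\lfloor J/2\rfloor\ge b^{k-1}/5$ indices.

Let $\mathcal C$ be the set of value vectors, at the corresponding points, of all $k$-linear forms bounded by one. This set is compact and convex. For each real vector $\beta$, choosing the signs of $\beta$ and using $f/(2k)$ shows that

$$\max_{v\in\mathcal C}\langle\beta,v\rangle\ge\frac{\|\beta\|_1}{4k}.$$

By the separation theorem, $\mathcal C$ contains every vector of supremum norm at most $1/(4k)$. ∎

*Proof of Theorem 3(c).* Take $k=\alpha$, and choose $\alpha$ disjoint blocks of $b=\lfloor n/\alpha\rfloor$ qubits. Divide the blocks into at most $p$ groups of at most $m$ blocks each.

For a form $f$ from Lemma 7, define $g(\rho)$ as follows. Measure each group in the $Z$ basis on its own copy of $\rho$, and take the expected value of $f$ on the outcomes. This is an $m$-body, degree-$p$ polynomial. It is bounded by one on all states and vanishes on $\rho_\ast$. Each term involves $\alpha$ sites, so its local-cover number is at most $\alpha$.

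On computational basis states, $g$ agrees with $f$. Lemma 6 with $J=\Omega(n^{\alpha-1})$ and $\gamma=1/(4\alpha)$ proves the claim. ∎

*Proof of the second claim of Theorem 5.* Let $k=\lfloor p/2\rfloor$ and $b=\lfloor L/(3k)\rfloor$. For $y\in\{\pm1\}^{kb}$, apply Lemma 1 with

$$u_P=c_2y_re^{-r/\xi},\qquad a_P=|u_P|^{1/2}\qquad\text{for }P=Z_iZ_{i+r\mathbf e},\quad 1\le r\le kb,$$

and with all other entries zero. The sums in that lemma are geometric. A sufficiently small constant $c_2=c_2(m,\xi)$ therefore gives translationally symmetric states $\rho^{y}\in\mathcal E(\xi)$. Since $\xi_0=\xi$, they satisfy $g_r(\rho^{y})=c_2y_r$.

For a form $f$ from Lemma 7, the target $f(g_1,\dots,g_{kb})$ is two-body and has degree at most $2k\le p$. It is bounded by one on $\mathcal E(\xi)$, vanishes on $\rho_\ast$, and equals $c_2^kf(y)$ on $\rho^{y}$. Lemma 6 with $\gamma=c_2^k/(4k)$ and $\epsilon_0\le\gamma/2$ gives $N=\Omega(L^{k-1})$. ∎
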